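# Query Induction with Unknown Pruning Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Niehren, Champavère, Lemay and Gilleron proved that regular node selection queries that are stable under a regular pruning function can be learned from polynomially many pruned examples. Their learner has the pruning function built in, its time bound is exponential in the automaton defining that function, and the size of the examples is not bounded.

We show that the pruning function need be neither known nor regular, and that queries may have any arity. Our first algorithm keeps the size measure of their theorem. Our second algorithm allows every example to be pruned in a different way. It needs only DAG-compressed data of polynomial size, in a measure that can be exponentially smaller, and its number of examples has optimal order. It follows that the original theorem holds with time and data polynomial in the target, the schema and the pruning automaton together.

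**Keywords:** query induction, pruning, tree automata, multiplicity automata, characteristic samples

## 1. Introduction

In query induction, a user marks wanted and unwanted nodes in a few documents, and a learner infers the selection rule. Most of a document is irrelevant to any single selection. Positive examples are therefore *pruned*: irrelevant subtrees are replaced by their types in a schema.

Take a product catalogue and the query `//item[offer]/name`. If the schema gives all offers the type $x_{\rm offer}$, then the pruned tree $\mathtt{item}(\underline{\mathtt{name}},x_{\rm offer})$ still justifies the selection of the underlined node. Replacing the offer by a type that fits every subtree would lose the justification. A query is *stable* for a pruning function if no such loss occurs.

The main result on stable queries is Theorem 26 of Niehren et al. (2013). Fix a schema $D$ and a pruning function $p$ defined by a tree automaton $P$. For a regular $p$-stable monadic query, let $A$ be the minimal deterministic automaton of its pruned examples. The theorem says that $A$ is identified in polynomial time from a number of examples polynomial in $|A|$.

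The algorithm repeatedly tests that its hypothesis accepts only trees in the image of $p$, with a time bound containing the factor $2^{|P|}$. Thus $p$ must be chosen before learning starts, although the right choice depends on the unknown query. Finding suitable strategies and handling queries of higher arity are both left open there.

Hiding $p$ creates a difficulty whichever language one tries to learn. For the language of pruned examples, a tree may be absent merely because $p$ never produces it, and no negative example can reveal this. For a language of unpruned examples, pruning erases the example that the teacher meant to send and leaves a pattern with possibly infinitely many completions. We address both cases by searching implicitly given sets of trees for their least counterexample.

**Contributions.**

1. One polynomial-time learner works for all pruning functions and all arities. If the pruned examples have a deterministic automaton with $n$ states and $m$ rules, it needs $O(mn)$ positive and at most $n$ negative examples (Theorem 7).
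2. A second learner assumes only that each pruned example is sound. Its data size is polynomial in the *dimension* $r$ of the query, which does not depend on the pruning (Theorem 9). For monadic queries, $r=O(|A|\,|D|\,|P|)$, and $r$ can be logarithmic in $|A|$.
3. If $P$ is supplied, we recover $A$ itself with polynomial time and data, and no exponential dependence on $P$ (Corollary 10).
4. From the learned query we obtain a maximally aggressive strategy for which it is stable (Proposition 11).
5. The number of examples in item 2 has optimal order. Without $p$, no learner can have data size polynomial in $|A|$ alone, or always identify $A$ itself (Propositions 12 and 13).

**Outline.** Section 2 gives the search procedure. Section 3 introduces queries and pruned examples. Sections 4 and 5 present the two learners, and Section 6 the lower bounds. We work with ranked trees. Unranked trees are handled by the binary encoding in Section 8 of Niehren et al. (2013).

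**Related Work.** Carme et al. (2007) and Lemay et al. (2006) learn monadic and higher-arity queries with prescribed pruning and no schema. The closest result is that of Niehren et al. (2013). We know of no earlier polynomial learnability result for an arbitrary unknown pruning function.

Our learners use established components of active learning (Angluin, 1987). Section 4 uses partial tables as in Drewes and Högberg (2007) and decomposes counterexamples as in Rivest and Schapire (1993). The linear algebra of Section 5 comes from Beimel et al. (2000), Habrard and Oncina (2006) and, for DAGs, Marušić and Worrell (2015). Angluin et al. (2020) learn unambiguous automata by counting runs modulo 2.

Replaying an active learner on a sample is also a known technique (Goldman and Mathias, 1996; Bohn and Löding, 2021), as is the use of smallest counterexamples (Birkendorf et al., 2000). In those works the counterexample reaches the learner intact. Our contribution is a replay that survives unknown pruning.

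## 2. Tree Automata and Least Trees

Signatures are finite, and symbols have rank at most a constant $k\ge2$. The degrees of our polynomials depend only on $k$.

We write $|t|$ for the number of nodes of a tree and $\|t\|$ for its number of distinct subtrees, which is the size of its minimal DAG. A *context* $c$ has one hole $\square$, and $c[t]$ is obtained by filling it with $t$. Substitution, equality tests and evaluation by automata take polynomial time on DAGs.

A tree automaton $H$ has rules $f(q_1,\dots,q_j)\to q$ and a set of final states. Its language is $\mathcal L(H)$. It is *deterministic* if left-hand sides are distinct, and *unambiguous* if no tree has two successful runs. Automata need not be complete.

We also count runs modulo 2. If $H$ has $d$ states, let $\mu_H(t)\in\mathbb F_2^d$ record, for each state, the parity of the number of runs on $t$ ending there. Then $\mu_H(f(t_1,\dots,t_j))$ is multilinear in the vectors $\mu_H(t_i)$. Let $H(t)$ be the sum of the final coordinates, and put
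$$\mathcal L^\oplus(H)=\{t\mid H(t)=1\}.$$
For unambiguous automata this is $\mathcal L(H)$. The disjoint union of two automata defines the symmetric difference of their $\oplus$-languages.

For a regular language $L$ with characteristic function $\chi$, let $\dim L$ be the least number of states of an $H$ with $\mathcal L^\oplus(H)=L$. Since $H(c[t])$ is linear in $\mu_H(t)$,
$$\text{every matrix }\big(\chi(c_j[u_i])\big)_{i,j}\text{ has rank at most }\dim L.\tag{1}$$
The dimension of a finite set is at most its number of distinct subtrees, which can serve as the states of a deterministic automaton.

Fix an order on symbols. Order trees by number of nodes, and then lexicographically by their preorder words. This is a well-order $\prec$, and $t\prec t'$ implies $c[t]\prec c[t']$. Two DAGs can be compared in polynomial time: after comparing their tree sizes, descend into the first pair of distinct children until the labels differ.

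**Proposition 1 (Least Tree)** *Let $N$ and $H$ be tree automata with $d'$ and $d$ states. In polynomial time one can decide whether $\mathcal L(N)\cap\mathcal L^\oplus(H)$ is empty and, if it is not, compute its least element $z$ as a DAG. Moreover, $\|z\|\le dd'$.*

**Proof** We combine the bases of Seidl (1990) with the ordered generation of Knuth (1977). Let $T_q$ be the set of trees that $N$ can evaluate to $q$. Call $(t,q)$ *basic* if $t\in T_q$ and
$$\mu_H(t)\notin\operatorname{span}\{\mu_H(t')\mid t'\in T_q,\ t'\prec t\}.$$
Each state has at most $d$ basic pairs.

If $q$ is final and $z\in T_q$, then $(z,q)$ is basic. Otherwise linearity would give a smaller $t'\in T_q$ with $H(t')=1$.

Next, let $(f(t_1,\dots,t_j),q)$ be basic, with $t_i\in T_{q_i}$ and $f(q_1,\dots,q_j)\to q$ a rule. Then each $(t_i,q_i)$ is basic. Otherwise we could expand $\mu_H(t_i)$ over smaller trees of $T_{q_i}$, and multilinearity would expand the parent's vector over smaller trees of $T_q$. Every subtree of $z$ therefore belongs to a basic pair, which gives $\|z\|\le dd'$.

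Order pairs by tree and then by state, and start with an empty list. A pair $(t,q)$ is *eligible* if it results from applying one rule of $N$ to listed pairs and $\mu_H(t)$ is outside the span of the vectors listed for $q$. Repeatedly append the least eligible pair.

This lists exactly the basic pairs, in order. Indeed, the next basic pair is eligible by the argument above. A smaller pair $(t',q')$ is not eligible, since $\mu_H(t')$ is spanned by the basic pairs $(t'',q')$ with $t''\preceq t'$, and these are already listed. For the same reason, nothing is eligible once all basic pairs are listed.

There are at most $dd'$ additions, each examining at most $|N|d^k$ pairs. Return the least listed tree with a final state and $H$-value 1, if there is one. ■

## 3. Queries and Pruned Examples

### 3.1 Marked Trees

A *schema* is a deterministic tree automaton $D$ with signature $\Sigma$ and state set $X$. For an arity $a\ge1$, put $\Sigma_a=\Sigma\times2^{\{1,\dots,a\}}$. A *marked tree* is a tree over $\Sigma_a\cup X$, where states are constants. It is *unpruned* if no state occurs in it. An unpruned tree is *valid* if $D$ accepts its $\Sigma$-projection.

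A *candidate* is a valid unpruned marked tree in which each index $1,\dots,a$ occurs exactly once. It represents a document with an $a$-tuple of nodes. A deterministic automaton $K$ with $2^a|X|$ states recognizes the candidates, by running $D$ and recording the indices seen.

A *query* $Q$ is a set of candidates, and $\overline Q$ is the set of all other candidates. The query is *regular* if it is a regular tree language.

**Definition 2** *A state $x\in X$ matches every index-free unpruned tree that $D$ evaluates to $x$. The tree $(f,I)(s_1,\dots,s_j)$ matches $(f,J)(e_1,\dots,e_j)$ if $J\subseteq I$ and each $s_i$ matches $e_i$.*

*A marked tree covers the candidates that it matches. For a set $L$ of marked trees, $\mathcal Q_L$ is the set of candidates covered by members of $L$. A marked tree is sound for $Q$ if it covers only members of $Q$.*

**Definition 3** *A sample consists of a finite set $S^+$ of marked trees and a finite set $S^-$ of candidates, with $\mathcal Q_{S^+}\cap S^-=\emptyset$. It is a sample for $Q$ if $\mathcal Q_{S^+}\subseteq Q$ and $S^-\subseteq\overline Q$. We then call $Q$ consistent with it.*

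For $a=1$, marked trees are the positively annotated trees of Niehren et al. (2013), including those with several annotations. A tree with several negative annotations is read as a list of candidates.

**Lemma 4** *Given $D$, a set of symbols $\Gamma$ and a sample presented by DAGs, one can construct in polynomial time automata for the following sets of trees over $\Gamma$:*

1. *the marked trees covering a member of $S^-$;*
2. *the unpruned marked trees that are not candidates or belong to $\mathcal Q_{S^+}$.*

**Proof** For the first set, the states are the subtrees of members of $S^-$, and those members are final. Add $x\to e$ whenever $x$ matches $e$. For $e=(f,J)(e_1,\dots,e_j)$, add $(f,I)(e_1,\dots,e_j)\to e$ whenever $J\subseteq I$. Only rules with symbols in $\Gamma$ are created.

For the second set, first recognize the trees matched by $S^+$. The states are $X$ and the subtrees of members of $S^+$, and those members are final. Use the rules of $D$ on index-free symbols. For $s=(f,I)(s_1,\dots,s_j)$, add $(f,J)(s_1,\dots,s_j)\to s$ whenever $J\subseteq I$.

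Now take the union with the complement of $D$, run on the $\Sigma$-projection, and with one three-state automaton per index that accepts when that index does not occur exactly once. ■

### 3.2 Stable Queries

Let $\mathcal L_Q$ be the set of valid unpruned marked trees that are sound for $Q$. The next definition extends those of Niehren et al. (2013) to any arity. As in all their constructions, pruning keeps annotated nodes.

**Definition 5** *A pruning function $p$ is a partial function on valid unpruned marked trees, defined on all candidates, that replaces some index-free subtrees by their states in $D$. It is a strategy if its domain is the set of candidates. A query $Q$ is $p$-stable if all trees in $p(\mathcal L_Q)$ are sound for $Q$.*

*A deterministic automaton $P$ over $\Sigma_a\times\{\mathsf{cut},\mathsf{keep}\}$ defines $p$ if the valid flagged trees that it accepts are exactly the trees in the domain of $p$, flagged $\mathsf{cut}$ at the removed nodes and $\mathsf{keep}$ elsewhere. In this case $p$ is regular.*

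Since $p(e)$ covers $e$, a $p$-stable query satisfies $Q=\mathcal Q_{p(\mathcal L_Q)}$.

A sample for $Q$ is *$p$-pruned* if $S^+\subseteq p(\mathcal L_Q)$. It is *characteristic* for a learner if the learner returns a representation of $Q$ on every $p$-pruned sample for $Q$ containing it.

### 3.3 The Dimension of a Query

The *dimension* of a regular query is $r(Q)=\dim\overline Q$.

**Proposition 6**

1. *If $Q$ consists of the candidates accepted by an unambiguous automaton with $u$ states, then $r(Q)\le2^a|X|(u+1)$.*
2. *Let $p$ be defined by an automaton $P$ with $\pi$ states. If $Q$ is $p$-stable and $p(\mathcal L_Q)$ has a deterministic automaton $A$ with $n$ states, then*
$$r(Q)\le2^a|X|\big(\pi(n+1)+1\big).$$
3. *For such a $p$, every candidate $e$ satisfies $\|p(e)\|\le\pi\|e\|$.*

**Proof** For part 1, the product with $K$ is an unambiguous automaton for $Q$. Its disjoint union with $K$ defines $\overline Q$ modulo 2.

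For part 2, stability gives $e\in Q\Leftrightarrow p(e)\in\mathcal L(A)$ for every candidate $e$. Build an automaton that guesses flags and runs $K$ and $P$. Its third component is either $\mathsf{cut}$ or a state of $A$. A node may be cut only if it has no index and all its children are cut. At a kept node the automaton applies a rule of $A$, where a cut child with schema state $x$ contributes the state that $A$ assigns to the constant $x$. It accepts when all three components do.

The flags determine the run, and $P$ accepts exactly one flagging of each candidate. We thus have an unambiguous automaton for $Q$ with $2^a|X|\pi(n+1)$ states. Add a disjoint copy of $K$.

For part 3, consider two occurrences of the same subtree of $e$ that receive the same state in the successful run of $P$. They carry the same flags, since otherwise copying one flagging onto the other would give a second accepted flagging of $e$. Each subtree of $p(e)$ is therefore determined by a subtree of $e$ and a state of $P$. ■

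**Example 1** Take unary symbols $g,h$, one constant, and the one-state schema accepting all trees. Let the monadic query $Q$ select the leaf when the $j$-th node from the root is labelled $g$. It is stable for every pruning function. An unambiguous automaton guesses that node and counts up to the root with $j+1$ states, so $r(Q)\le2j+4$.

A sound tree covering a member of $Q$ must equal that member. Hence any deterministic $H$ with $\mathcal Q_{\mathcal L(H)}=Q$ agrees with $Q$ on all trees where only the leaf is marked. Reading upwards, it must remember its last $j$ letters, which takes $2^j$ states. State merging produces no more states than the positive sample has subtrees. The algorithm of Niehren et al. (2013) therefore needs samples of size at least $2^j$ for this query, whatever the pruning function.

## 4. Learning with an Unknown Pruning Function

Our first result concerns any regular set $L$ of pruned examples. Taking $L=p(\mathcal L_Q)$ gives the case of $p$-stable queries. In this section, trees are written out in full, as in Niehren et al. (2013).

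**Theorem 7** *There is a polynomial-time algorithm that, given only a schema and a sample, returns a deterministic automaton $H$ such that $\mathcal Q_{\mathcal L(H)}$ is consistent with the sample. It has the following property.*

*Let $L$ be a set of marked trees recognized by a deterministic automaton $A$ with $n$ states and $m$ rules, and let $Q=\mathcal Q_L$. There are sets $C^+\subseteq L$ and $C^-\subseteq\overline Q$, of cardinalities at most $mn+2m+2n$ and $n$, such that on every sample with*
$$C^+\subseteq S^+\subseteq L,\qquad C^-\subseteq S^-\subseteq\overline Q,$$
*the output satisfies $\mathcal Q_{\mathcal L(H)}=Q$ and has at most $n$ states and $m$ rules.*

**Proof** Let $\chi$ be the characteristic function of $S^+$. The learner maintains lists of trees $U\subseteq V$ and a list $E$ of contexts. The *row* of $v$ is $(\chi(c[v]))_{c\in E}$. The invariants are as follows.

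- Each $v\in V$ has its children in $U$ and is a subtree of a tree with $\chi$-value 1.
- Each $v\in V$ has the same row as exactly one member of $U$, denoted $\operatorname{rep}(v)$.

The hypothesis $H$ has state set $U$. It has the rule $f(u_1,\dots,u_j)\to\operatorname{rep}(v)$ for each $v=f(u_1,\dots,u_j)$ in $V$. A state $u$ is final if $\chi(u)=1$.

To *reduce* a tree $z$, visit its nodes in postorder. At each visit the current subtree $v$ has its children in $U$. If $v\in V$, replace it by $\operatorname{rep}(v)$. Otherwise stop, and say that the reduction *blocks at $v$*. This gives a sequence $z=z_0,\dots,z_\ell$ with $\ell\le|z|$. If the reduction blocks, then $H(z)=0$. If it does not, then $z_\ell$ is the state reached on $z$, so $\chi(z_\ell)=H(z)$.

```
fun learn-pruned(D, S+, S-)
  U, V ← empty;  E ← [□]
  loop
    H ← hypothesis(U, V, E)
    Z ← (S+ \ L(H)) ∪ {s ∈ L(H) | s covers a member of S-}
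    if Z is empty then return H
    z_0, ..., z_l ← reduction of the least tree in Z
    if the reduction blocks at v and χ(z_l) = 1 then
      append v to V                                   // rule round
    else
      walk along z_0, ..., z_l from the end where χ = 0,
        stopping at the first tree where χ = 1
      append the context of the last step to E        // state round
    for v in V do
      if no member of U has the row of v then append v to U
```
*Figure 1: Learning with an unknown pruning function.*

*Progress and running time.* The algorithm is given in Figure 1. Every $z\in Z$ satisfies $\chi(z)\ne H(z)$. A rule round enlarges $V$. In a state round we have $\chi(z_\ell)=H(z)\ne\chi(z_0)$, so the walk is well defined. Its last two trees are $c[v]$ and $c[\operatorname{rep}(v)]$, in some order. Adding $c$ gives $v$ a row that no member of $U$ has, so $U$ grows. Both kinds of round preserve the invariants.

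Since $V$ consists of subtrees of members of $S^+$, the number of rounds is linear in the sample size. The least element of $Z$ is found by inspecting $S^+$ and applying Proposition 1 to Lemma 4(1), over the symbols occurring in $S^+$. A tree covering $e$ has at most $|e|$ nodes, so all reductions have polynomial size. The algorithm stops only when its hypothesis is consistent.

*The ideal run.* Now run the same procedure with the characteristic function of $L$ as $\chi$, and with
$$Z^*=(L\setminus\mathcal L(H))\ \cup\ \{s\in\mathcal L(H)\mid s\text{ is not sound for }Q\}$$
in place of $Z$. All trees in $L$ are sound, so the progress argument still applies.

Every member of $V$ has a state in $A$. Distinct members of $U$ have different rows and hence different states. Consequently, distinct members of $V$ use different rules of $A$ at their roots. Thus $U$ and $V$ have at most $n$ and $m$ members, and the run stops after at most $m+n$ rounds. At that point $L\subseteq\mathcal L(H)$ and all accepted trees are sound, so $\mathcal Q_{\mathcal L(H)}=Q$.

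Let $C^+$ contain all trees for which this run finds $\chi=1$, including the chosen counterexamples that lie in $L$. The first round is a rule round and creates a member of $U$, so $E$ has at most $n$ contexts afterwards. The rows therefore contribute at most $mn$ trees. Each round contributes at most two more: $z_0$ and $z_\ell$ in a rule round, or the endpoint with value 1 and the last tree of the walk in a state round.

For each chosen counterexample that is unsound, put into $C^-$ one member of $\overline Q$ that it covers. These rounds are state rounds, so there are at most $n$ of them.

*The actual run.* Take a sample as in the statement. We show by induction on rounds that the actual run equals the ideal one. If the current hypotheses agree, then $Z\subseteq Z^*$, and $Z$ contains the least element of $Z^*$ when there is one. Both runs therefore stop, or choose the same tree. An evaluation of $\chi$ with ideal value 1 concerns a tree of $C^+\subseteq S^+$. One with ideal value 0 concerns a tree outside $L$, hence outside $S^+$. So all evaluations agree as well. ■

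## 5. Learning from Arbitrarily Pruned Samples

We now drop the assumption that the pruned examples come from a regular set, and we bound the size of the data. Trees are given as DAGs.

### 5.1 Extending a Basis

Let $\chi$ be a function from trees to $\mathbb F_2$. A *basis* consists of trees $u_1,\dots,u_d$ and contexts $c_1,\dots,c_d$ such that $M=(\chi(c_l[u_i]))_{i,l}$ is invertible. We allow $d=0$. Put
$$\alpha(t)=\big(\chi(c_1[t]),\dots,\chi(c_d[t])\big)M^{-1}.$$
The hypothesis $H$ of the basis has states $1,\dots,d$. It has the rule $f(i_1,\dots,i_j)\to i$ when $\alpha(f(u_{i_1},\dots,u_{i_j}))_i=1$. State $i$ is final when $\chi(u_i)=1$.

The next lemma is the usual update step for multiplicity automata. We prove it because we need to know which trees it examines.

**Lemma 8** *Given $z$ with $H(z)\ne\chi(z)$, one can extend the basis by one tree and one context, in polynomial time and with $O(1+d\|z\|+d^k)$ evaluations of $\chi$. The new tree is a subtree of $z$. The new context is $\square$ or has the form $c_l[f(\dots,\square,\dots)]$, where the other arguments are basis trees or subtrees of $z$.*

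**Proof** It suffices to find $t$ and $c$ with
$$\chi(c[t])\ne\sum_i\alpha(t)_i\,\chi(c[u_i]).\tag{2}$$
Indeed, in the enlarged matrix, subtracting the combination $\alpha(t)$ of the old rows from the new row leaves $(0,\dots,0,1)$.

Call $t$ *good* if $\alpha(t)=\mu_H(t)$. If $z$ is good, then $(z,\square)$ satisfies (2). Otherwise test the distinct subtrees of $z$, and find one, $f(t_1,\dots,t_j)$, that is not good although its children are. Constants are good, so $j\ge1$.

Choose $l$ such that $\chi(c_l[f(t_1,\dots,t_j)])$ differs from coordinate $l$ of $\mu_H(f(t_1,\dots,t_j))M$. For $0\le h\le j$, put
$$\theta_h=\sum_{i_1,\dots,i_h}\alpha(t_1)_{i_1}\cdots\alpha(t_h)_{i_h}\;\chi\big(c_l[f(u_{i_1},\dots,u_{i_h},t_{h+1},\dots,t_j)]\big).$$
Since the children are good, the choice of $l$ says that $\theta_0\ne\theta_j$. Take $h$ with $\theta_{h-1}\ne\theta_h$, and group both sums by $i_1,\dots,i_{h-1}$. They differ on some group. For that group, (2) holds with
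$$t=t_h,\qquad c=c_l[f(u_{i_1},\dots,u_{i_{h-1}},\square,t_{h+1},\dots,t_j)].$$
Testing the subtrees takes $d\|z\|$ evaluations, and the sums take at most $(k+1)d^k$. We always make the least possible choice, so the result depends only on the basis, on $z$ and on the values read. ■

### 5.2 The Learning Algorithm

The learner represents a query by an automaton for the candidates that it rejects.

**Theorem 9** *There is a polynomial-time algorithm that, given only a schema and a sample presented by DAGs, returns an automaton $H$ such that the candidates outside $\mathcal L^\oplus(H)$ form a query consistent with the sample. It has the following property.*

*For every regular query $Q$ of arity $a$ and dimension $r$, there are sets $C^+\subseteq Q$ and $C^-\subseteq\overline Q$ such that:*

1. *$C^+$ has at most $r$ members, and $C^-$ has $O(2^a|\Sigma|\,r^{k+1})$ members;*
2. *every $e\in C^+\cup C^-$ satisfies $\|e\|\le3r^2$;*
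3. *on every sample for $Q$ with $C^+\subseteq\mathcal Q_{S^+}$ and $C^-\subseteq S^-$, the output has exactly $r$ states and satisfies $\mathcal L^\oplus(H)=\overline Q$.*

Each member of $C^+$ may thus be replaced by any sound pruning of it, independently of the others.

```
fun learn-linear(D, S+, S-)           // χ(t) = 1 iff t ∈ S-
  N ← automaton of Lemma 4(2), over the symbols occurring in S-
  basis ← empty
  loop
    H ← hypothesis(basis)
    Z ← (S- \ L⊕(H)) ∪ (L(N) ∩ L⊕(H))
    if Z is empty then return H
    z ← least tree in Z               // Proposition 1
    extend the basis using z          // Lemma 8
```
*Figure 2: Learning from arbitrarily pruned samples.*

**Proof** Consider the algorithm in Figure 2.

*Progress and running time.* If a symbol does not occur in $S^-$, then $\chi$ vanishes on all trees containing it, so $H$ has no rule for it. Such symbols can be ignored.

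Since $\mathcal L(N)\cap S^-=\emptyset$, every $z\in Z$ satisfies $H(z)\ne\chi(z)$. Each round therefore enlarges the basis. By (1), there are at most $\dim S^-$ rounds, which is at most the input size.

Each chosen tree belongs to $S^-$ or has polynomial DAG size by Proposition 1. By Lemma 8, all basis trees are subtrees of chosen trees. The hole of $c_i$ has depth less than $i$, and the subtrees beside its path are also subtrees of chosen trees. All objects thus have polynomial size, and the running time is polynomial. The stopping condition gives consistency.

*The ideal run.* Run the procedure over $\Sigma_a$ with the characteristic function of $\overline Q$ as $\chi$, and with the symmetric difference
$$Z^*=\mathcal L^\oplus(H)\mathbin{\triangle}\overline Q$$
in place of $Z$. By (1), the basis never has more than $r$ trees. The run therefore ends with $\mathcal L^\oplus(H)=\overline Q$, and then $H$ has exactly $r$ states.

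In every round, $Z^*$ is the $\oplus$-language of an automaton with at most $2r$ states. Applying Proposition 1 with a one-state automaton for all trees shows that the chosen tree satisfies $\|z\|\le2r$.

Let $C^+$ consist of the chosen trees that belong to $Q$. Let $C^-$ consist of all trees for which the run finds $\chi=1$, including the chosen trees in $\overline Q$.

All hypotheses are built from values of the forms $\chi(u_i)$, $\chi(c_l[u_i])$ and $\chi(c_l[f(u_{i_1},\dots,u_{i_j})])$ for the final basis. There are $O(2^a|\Sigma|r^{k+1})$ of these. The $r$ applications of Lemma 8 add $O(r^3+r^{k+1})$ values. This proves part 1.

The chosen trees have at most $2r^2$ distinct subtrees altogether. Every evaluated tree is assembled from these with at most $r$ further nodes. This proves part 2.

*The actual run.* Take a sample as in part 3. Every evaluation in the ideal run has the same result when made against $S^-$, since $C^-\subseteq S^-\subseteq\overline Q$. It remains to show that, from the same hypothesis, both runs choose the same tree.

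Soundness of $S^+$ gives $\mathcal L(N)\cap\overline Q=\emptyset$, so $Z\subseteq Z^*$. If $Z^*$ is empty, both runs stop. Otherwise let $z$ be its least element.

- If $z\in\overline Q$, then $z\in C^-\subseteq S^-$ and $H(z)=0$. Hence $z\in Z$.
- If $z\notin\overline Q$, then $H(z)=1$, so $z$ uses only symbols occurring in $S^-$. Either $z$ is not a candidate, or $z\in C^+\subseteq\mathcal Q_{S^+}$. In both cases $N$ accepts it, and again $z\in Z$.

Thus $z$ is also the least element of $Z$. By induction the runs coincide, which proves part 3. ■

For regular pruning functions we obtain a uniform version of Theorem 26 of Niehren et al. (2013).

**Corollary 10** *Fix the arity. Let $p$ be defined by $P$, let $Q$ be regular and $p$-stable, and let $A$ be the minimal deterministic automaton of $p(\mathcal L_Q)$.*

1. *The algorithm of Figure 2, which is not given $P$, has a characteristic $p$-pruned sample whose total DAG size is polynomial in $|\Sigma|+|A|+|D|+|P|$.*
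2. *There is an algorithm that, given $D$, $P$ and a sample, runs in time polynomial in its whole input and returns $A$ itself on every $p$-pruned sample for $Q$ containing a characteristic sample of such polynomial size.*

**Proof** For part 1, take $(p(C^+),C^-)$ from Theorem 9 and apply Proposition 6(2) and (3). Part 2 is proved in Appendix A. ■

### 5.3 Inferring a Pruning Strategy

Following Niehren et al. (2013), a strategy $\sigma'$ is *at least as aggressive* as $\sigma$ if, for every candidate $e$, the tree $\sigma'(e)$ covers everything that $\sigma(e)$ covers.

**Proposition 11** *Given $D$ and an automaton $H$ with $\mathcal L^\oplus(H)=\overline Q$, one can evaluate a strategy $\sigma$ on any candidate $e$ in time polynomial in $|D|+|H|+|e|$, such that $Q$ is stable for $\sigma$ and for no strictly more aggressive strategy with schema $D$.*

**Proof** A marked tree $s$ is sound exactly when the automaton of Lemma 4(2) for $\{s\}$, over the symbols of $H$, accepts no member of $\mathcal L^\oplus(H)$. Proposition 1 decides this in polynomial time.

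If $e\notin Q$, cut all maximal index-free subtrees. If $e\in Q$, visit the surviving nodes in preorder, and cut an index-free subtree whenever the resulting tree is sound. This defines a strategy $\sigma$ for which $Q$ is stable.

Suppose that $Q$ is also $\sigma'$-stable and that, for some $e$, the tree $s'=\sigma'(e)$ covers a proper superset of what $s=\sigma(e)$ covers. Some state leaf $\nu$ of $s'$ must be a kept node of $s$, since otherwise $s$ would cover everything that $s'$ covers. This is impossible if $e\notin Q$. So $e\in Q$, and $s'$ is sound.

Let $s''$ be $s$ with the subtree at $\nu$ cut, and take a candidate covered by $s''$. Replacing its subtree at $\nu$ by that of $e$ gives a candidate covered by $s$, hence by $s'$. Undoing the replacement preserves coverage by $s'$, because $s'$ has a state leaf at $\nu$. Thus $s''$ is sound.

The tree tested when $\nu$ was visited covers no more than $s''$, so it was sound too. Then $\nu$ would have been cut, a contradiction. ■

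## 6. Lower Bounds

Both bounds concern monadic queries and the one-state schema accepting all trees. They hold regardless of running time.

The first shows that the exponent in Theorem 9 is optimal. It uses the counting argument of Kirkpatrick et al. (2019).

**Proposition 12** *Over a fixed signature of maximal rank $k$, every learner needs characteristic samples with $\Omega(r^{k+1})$ examples for some queries of dimension at most $r$, even if it knows that nothing is pruned.*

**Proof** Take a constant $\sharp$ and symbols $g,h,f$ of ranks $1,2,k$. Let $T$ consist of the $j^{k+1}$ candidates
$$h\big(f(g^{i_1}\sharp,\dots,g^{i_k}\sharp),\,g^{i_0}\sharp\big),\qquad0\le i_0,\dots,i_k<j,$$
with the root marked. Every subset of $T$ has an unambiguous automaton with $2j+1$ states: $j$ states count the symbols $g$, another $j$ guess $i_0$ at $f$, and one is final. So every query with $\overline Q\subseteq T$ has dimension at most $2j+1$.

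These queries form a hypercube of dimension $j^{k+1}$. If two of them differ in one candidate, one of their characteristic samples must contain an example on that candidate's document. Otherwise the union of the samples would be a sample for both queries, and the learner would have to return both.

Each example in a characteristic sample accounts for at most one edge of the hypercube. The average sample therefore has at least $j^{k+1}/2$ examples. ■

The second bound shows that two limitations of Theorem 7 cannot be removed. Its proof adapts the prime cycles of de la Higuera (1997) and the inclusion argument of Gold (1967).

**Proposition 13** *Let $\Sigma$ consist of a binary symbol and a constant. Consider a learner that is not given $p$ and has a characteristic sample for every regular $p$ and every regular $p$-stable $Q$.*

1. *For all large $j$, there is such a pair $(Q,p)$ for which $p(\mathcal L_Q)$ has a deterministic automaton with $O(j^2)$ states, but every characteristic sample contains a negative example of height $2^{\Omega(j)}$.*
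2. *The learner cannot identify the language $p(\mathcal L_Q)$ for all such pairs.*

**Proof** All pruning functions in this proof are strategies. Unless stated otherwise, they keep only the path to the marked node.

Let $Q_0$ select the leftmost leaf. If that leaf has depth $\ell$, number the right subtrees along its path $1,\dots,\ell$ from the bottom. To *expose $i$* is to keep the path and the root of subtree $i$, and to cut everything else.

On members of $Q_0$, let $p_0$ expose the least $i$ whose root symbol differs from that of subtree 1, if there is one. Then $L_0=p_0(Q_0)$ consists of all trees obtained from members of $Q_0$ by exposing nothing or a single $i\ge2$. Take a characteristic sample $C_0$ for $(Q_0,p_0)$, and let $j\ge2$ exceed the heights of its trees.

For part 1, let $\Pi_j$ be the product of the primes up to $j$. Let $Q_j$ consist of the members of $Q_0$ with $\ell\le j$ or $\Pi_j\nmid\ell$. Call $i$ *admissible* if it is a prime at most $j$ that does not divide $\ell$. On members of $Q_0$, the strategy $p_j$ agrees with $p_0$ when $\ell\le j$ or when $p_0$ exposes an admissible number. Otherwise it exposes the least admissible number, if there is one.

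These queries and strategies are regular, since they require only counting up to $j$ and modulo $\Pi_j$. Stability holds because the path determines selection. The language $L_j=p_j(Q_j)$ satisfies $C_0^+\subseteq L_j\subseteq L_0$. Its trees with $\ell>j$ are exactly those exposing an admissible number. A deterministic automaton for $L_j$ counts the first $j$ levels, remembers the exposed position $i$, and then counts modulo $i$. This takes $O(j^2)$ states.

A characteristic sample for $(Q_j,p_j)$ must have a negative example in $Q_0\setminus Q_j$. Otherwise its union with $C_0$ would be both a $p_0$-pruned sample for $Q_0$ and a $p_j$-pruned sample for $Q_j$, forcing two different outputs. Such an example has height at least $\Pi_j$, which is $2^{\Omega(j)}$ by Chebyshev's estimate.

For part 2, let $p'$ agree with $p_0$ when $\ell\le j$ and keep only the path otherwise. Then $C_0^+\subseteq p'(Q_0)\subsetneq L_0$. If the learner identified both languages, we could choose $C_0$ to be characteristic for that task. Its union with such a sample for $(Q_0,p')$ would again force two different outputs. ■

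Applying part 1 to the learner of Theorem 9 gives $r(Q_j)=2^{\Omega(j)}$. Together with Example 1, this shows that the measure of either learner can be superpolynomially smaller than that of the other.

## 7. Conclusion and Future Work

Stable queries of any arity can be learned without knowing how their examples were pruned. Theorem 7 benefits from pruning when the pruned examples have a small automaton. Theorem 9 bounds the data independently of the pruning, and a maximally aggressive strategy can be computed from its output.

We have not evaluated the algorithms experimentally. Their guarantees rest on specific examples, so their behavior on documents chosen by users remains to be studied. It is also open whether a single learner can achieve both guarantees.

## Appendix A. Remaining Proof

**Proof of Corollary 10(2)** Put $L=p(\mathcal L_Q)$ and let $n$ be the number of states of $A$. We first obtain a membership test for $L$. We then reconstruct $A$ from a representative sample, following Angluin (1981) and Besombes and Marion (2007).

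*The sample.* Extend the sample of part 1 by one tree of $L$ for each rule of $A$, chosen so that its run uses that rule. Such a tree can have DAG size at most $2n$. To construct it, take a subtree-closed set with one tree per state, apply the rule, and follow a shortest path to a final state, taking all other arguments from that set.

*Membership.* Run the algorithm of Figure 2 to obtain an automaton for $\overline Q$. Soundness is then decidable in polynomial time, as in Proposition 11.

A tree belongs to $L$ exactly when it is sound and lies in the image of $p$. Stability gives one direction. For the other, $p(w)$ covers everything that $w$ covers, so soundness of $p(w)$ implies $w\in\mathcal L_Q$.

The image of $p$ has a nondeterministic automaton of polynomial size. Take the product of $D$ and $P$, reading every symbol with the flag $\mathsf{keep}$. Add a rule $x\to(x,q)$ whenever some index-free tree evaluates to $x$ in $D$ and, flagged $\mathsf{cut}$ everywhere, to $q$ in $P$. These pairs are computed by reachability. Membership of a DAG in $L$ is therefore decidable in polynomial time.

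*Reconstruction.* Let $V$ be the set of subtrees of members of $S^+$. Initially let $E$ contain $\square$ and, for each $v\in V$, one context $c$ with $c[v]\in S^+$. Write $t\sim t'$ if the membership test agrees on $c[t]$ and $c[t']$ for all $c\in E$.

Suppose that $w=f(v_1,\dots,v_j)\in V$, that $v'\in V$ satisfies $v'\sim v_i$, and that some $c\in E$ separates $w$ from the tree obtained by replacing its $i$-th child by $v'$. Then add to $E$ the context $c[f(v_1,\dots,\square,\dots,v_j)]$, with the hole at position $i$. Repeat while possible. Each addition splits a class of $V$ and extends an existing context by one node over arguments from $V$. The process therefore takes polynomial time.

Trees with the same state in $A$ are clearly equivalent under $\sim$. We claim that at the end the converse holds on $V$. Otherwise, by minimality of $A$, there are $v\sim v'$ in $V$ and a context $b$ with $b[v]\in L$ and $b[v']\notin L$. Choose them so that the hole of $b$ has least depth. Since $\square\in E$, we can write $b=b'[f(t_1,\dots,\square,\dots,t_j)]$, with the hole at some position $i$.

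The rule used at this occurrence of $f$ in $b[v]$ is also used at the root of some $w=f(v_1,\dots,v_j)\in V$. Then $v_i\sim v\sim v'$. As refinement has stopped, replacing the $i$-th child of $w$ by $v'$ gives a tree $w'\sim w$.

Some context in $E$ completes $w$ to a member of $L$, and hence completes $w'$ as well. So $w'$ has a state in $A$, which it shares with some $w''\in V$. Now $w\sim w''$, while $b'[w]\in L$ and $b'[w'']\notin L$. This contradicts the choice of $b$.

The classes of $V$ are thus the states of $A$. The roots of members of $V$ give all its rules, and the membership test gives its final states.

All steps take polynomial time on every input. If the result is not a deterministic automaton that accepts $S^+$ and no tree covering a member of $S^-$, return the automaton for the finite set $S^+$ instead. Lemma 4(1) makes this last check polynomial. ■
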